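\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\pen}{\mathrm{pen}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}[theorem]{Assumption}

\begin{document}
\title{Sharp deviation bounds for Generalized Pareto regression trees without a Hessian assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
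\maketitle

\begin{abstract}
We prove finite sample bounds of optimal order for Generalized Pareto regression trees. For a tree with $K$ leaves fitted on about $k_n$ excesses, Farkas, Heranval, Lopez and Thomas obtained a squared error of order $K(\log k_n)^2/k_n$, assuming that the Hessian of the misspecified likelihood is uniformly invertible. We obtain $K/k_n$ for a fixed partition, and $K\log\{d(2+k_n/K)\}/k_n$ simultaneously for all trees on $d$ covariates and all leaf-wise thresholds. The deviations are exponential, and we give matching lower bounds. The curvature of the likelihood is derived from uniform regular variation: it holds in every leaf if the range of tail indices lies in $(0,1]$ or in $[1/14,\infty)$. Some restriction on this range is shown to be necessary. For an arbitrary range, we prove an oracle inequality for the pruned tree which requires no gap condition.
\end{abstract}

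\noindent\textbf{Key words:} Generalized Pareto distribution; Regression trees; Misspecified likelihood; Concentration inequalities; Minimax rates.

\section{Introduction}

Inference on rare and costly events usually rests on the theorem of Balkema and de Haan \cite{BdH} and Pickands \cite{Pickands}, by which the excesses over a high threshold are approximately Generalized Pareto (GP) distributed. When covariates are available, a GP regression tree \cite{FLT} partitions their space and fits one GP distribution in each leaf. The finite sample theory of this method is due to Farkas, Heranval, Lopez and Thomas \cite{FHLT}. Their main theorem compares a tree with $K$ leaves, fitted on about $k_n$ excesses, to its population version. It gives a mean squared error of order $K(\log k_n)^2/k_n$, through a deviation bound with a polynomial term. It assumes that the Hessian of the expected log-likelihood is uniformly invertible in each leaf. This assumption hides a real difficulty. A leaf pools observations with different tail indices, so its excesses are close to a \emph{mixture} of Pareto distributions, and the Fisher information of the GP model does not give the curvature of the criterion. In this paper, we establish this curvature and determine the exact order of the error.

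Other approaches to tail regression include local polynomials, studied by Beirlant and Goegebeur \cite{BG}, and additive models, by Chavez-Demoulin et al.\ \cite{CEH}. More recently, Velthoen et al.\ \cite{gbex} used gradient boosting, Gnecco et al.\ \cite{erf} proved the consistency of a likelihood weighted by a random forest, and Chen and Zhou \cite{CZ} considered high-dimensional generalized linear models; see \cite{EGS} for a survey. Extreme value likelihoods are not concave, which complicates their maximization \cite{Grimshaw}. Zhang and Shaby \cite{ZS} proved a uniqueness result for the generalized extreme value model when it is correctly specified. We know of no such result for the GP likelihood under Pareto mixtures.

Regression trees go back to Breiman et al.\ \cite{CART}. For least squares, pruning was analyzed by Gey and N\'ed\'elec \cite{GN}, and Xu et al.\ \cite{XGT} recently obtained oracle inequalities over all trees on $d$ covariates with a remainder of order $K\log(nd)/n$. For univariate Gaussian step signals with $K\ge3$ pieces, the minimax rate is $K\log(en/K)/n$, see \cite{GHZ}. Our bounds have this finer form in every dimension, with $k_n$ in place of $n$. They need no condition on the law of the covariates or on the size of the leaves, and each leaf may use its own data-driven threshold.

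Section \ref{sec:method} recalls the procedure. Section \ref{sec:main} states the deviation bounds, the control of the bias, the results on pruning and the lower bounds. Section \ref{sec:ex} applies them to the simulation model of \cite{FHLT}. All proofs are in the Appendix.

\section{Regression trees for extreme values}\label{sec:method}

\subsection{Heavy tails and regression}

Let $(\bX_i,Y_i)_{1\le i\le n}$ be independent copies of $(\bX,Y)$, with $\bX\in\mathcal X\subset\R^d$. Qualitative covariates are coded by binary variables. Let $\overline F(y|\bx)=\pr(Y>y\mid\bX=\bx)>0$. We work in the heavy-tailed framework
\begin{equation}\label{eq:rv}
\lim_{u\to\infty}\frac{\overline F(uy|\bx)}{\overline F(u|\bx)}=y^{-1/\gamma_0(\bx)},\qquad y>1,
\end{equation}
where $\gamma_0$ takes its values in $\Gamma=[\gamma_{\min},\gamma_{\max}]$, $0<\gamma_{\min}<\gamma_{\max}<\infty$. The GP log-likelihood is
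\[
\phi(y,\theta)=-\log\sigma-\Big(1+\frac1\gamma\Big)\log\Big(1+\frac{\gamma y}{\sigma}\Big),\qquad\theta=(\sigma,\gamma).
\]
Given $\bX=\bx$, the excesses over a high threshold $u$ are approximately GP with parameter $(u\gamma_0(\bx),\gamma_0(\bx))$. We measure the error of this approximation by
\[
b(\bx,u)=\int_0^\infty\Big|\frac{\overline F(ue^s|\bx)}{\overline F(u|\bx)}-e^{-s/\gamma_0(\bx)}\Big|\,\dd s .
\]
This is a Wasserstein distance on the logarithmic scale, a tool that we take from Bobbia et al.\ \cite{BDV}. If \eqref{eq:rv} holds uniformly in $\bx$ for each $y$, then $\sup_\bx b(\bx,u)\to0$. Indeed, iterating \eqref{eq:rv} at $y=e$ bounds the integrand by a fixed decreasing exponential, and dominated convergence applies.

\subsection{GP regression trees}

\paragraph{Growing step.} A tree $T$ is obtained from $\mathcal X$ by successive splits of the form $\{x^{(j)}\le a\}$, $\{x^{(j)}>a\}$. Its leaves are $\cT_1,\dots,\cT_K$, and $|T|=K$. The CART algorithm chooses the splits greedily according to the GP likelihood, and returns a maximal tree $T_{\max}$. Our results hold for any splitting rule.

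\paragraph{Estimation in the leaves.} For each threshold $u$, let $\Theta_u=\mathcal S_u\times\Gamma$, where $\mathcal S_u\subset(0,\infty)$ is a compact interval. For $A\subset\mathcal X$, let
\[
\widehat\theta(A,u)\in\arg\max_{\theta\in\Theta_u}\sum_{i=1}^n\phi(Y_i-u,\theta)\one_{\bX_i\in A,\,Y_i>u},
\]
with any measurable rule for ties. We allow a threshold $u_\ell$ in each leaf. The letter $u$ then denotes the function equal to $u_\ell$ on $\cT_\ell$, and the fitted tree $\widehat\theta_{T,u}$ is the function equal to $\widehat\theta(\cT_\ell,u_\ell)$ on $\cT_\ell$.

\paragraph{Pruning step.} Given a constant threshold $u$ and a family $\mathfrak T$ of trees, usually the subtrees of $T_{\max}$, one selects
\begin{equation}\label{eq:prune}
\widehat T\in\arg\max_{T\in\mathfrak T}\Big\{\sum_{i=1}^n\phi\big(Y_i-u,\widehat\theta_{T,u}(\bX_i)\big)\one_{Y_i>u}-\pen(|T|)\Big\}.
\end{equation}

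\section{Main results}\label{sec:main}

After fixing the notations, we treat the stochastic error (Section \ref{sub:dev}), the bias (Section \ref{sub:bias}) and the pruning step (Section \ref{sub:prune}). Section \ref{sub:lower} shows what cannot be improved. Statements of \cite{FHLT} are numbered as in the arXiv version of December 2021.

\subsection{Notations and assumptions}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Gamma$ and may change from line to line. The constants $\varepsilon_0>0$ and $B_0>1$ below also depend only on $\Gamma$. They are fixed in Appendix \ref{app:tech}.

\begin{assum}\label{a:tail}
The lowest threshold $u_{\min}>0$ satisfies $k_n:=n\pr(Y>u_{\min})\le n/2$. For all $u\ge u_{\min}$, we have $\sup_\bx b(\bx,u)\le\varepsilon_0$ and $\mathcal S_u\supset[u/B_0,B_0u]$.
\end{assum}

When \eqref{eq:rv} is uniform in $\bx$, the conditions on $k_n$ and $b$ hold as soon as $u_{\min}$ is large enough. No second order condition is involved. The next assumption is used in some of the results only.

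\begin{assum}\label{a:range}
Either $\gamma_{\max}\le1$ or $\gamma_{\min}\ge1/14$.
\end{assum}

For a Borel set $A$, let $m(A,u)=n\pr(\bX\in A,Y>u)$ be its expected number of excesses. Sets with $m(A,u)=0$ will carry no weight. For the others, let
\[
L^A(\theta,u)=\esp[\phi(Y-u,\theta)\mid\bX\in A,Y>u],\qquad\theta^*(A,u)\in\arg\max_{\theta\in\Theta_u}L^A(\theta,u).
\]
The population tree $\theta^*_{T,u}$ equals $\theta^*(\cT_\ell,u_\ell)$ on $\cT_\ell$. The final target is $\theta_{0,u}(\bx)=(u(\bx)\gamma_0(\bx),\gamma_0(\bx))$.

Since the scale grows with $u$, we measure its relative error. For two parameters, and then for two parameter functions, set
\begin{align*}
\delta(\theta,\theta')&=\min\big\{1,\max(|\log(\sigma/\sigma')|,|\gamma-\gamma'|)\big\},\\
\cD_u(\theta,\theta')&=n\,\esp\big[\delta(\theta(\bX),\theta'(\bX))^2\one_{Y>u(\bX)}\big].
\end{align*}
In such expressions $(\bX,Y)$ is independent of the sample, which is held fixed. For $u=u_{\min}$, $\cD_u/k_n$ is the squared $L^2$ distance under the law of $\bX$ given $Y>u$. Finally, the complexity of the trees with $K$ leaves is the increasing function
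\[
\chi(K)=K\log\{d(2+k_n/K)\}.
\]

\subsection{Deviation bounds}\label{sub:dev}

The first result replaces the Hessian assumption of \cite{FHLT}.

\begin{theorem}\label{th:curv}
Under Assumptions \ref{a:tail} and \ref{a:range}, for all $u\ge u_{\min}$ and all $A$ with $m(A,u)>0$, the maximizer $\theta^*(A,u)$ is unique, and
\begin{equation}\label{eq:qg}
L^A(\theta^*(A,u),u)-L^A(\theta,u)\ge c\,\delta(\theta,\theta^*(A,u))^2,\qquad\theta\in(0,\infty)\times\Gamma .
\end{equation}
\end{theorem}

The set $A$ may mix the tail indices in any proportions, and $\theta^*(A,u)$ may lie on the boundary. The key step is Lemma \ref{lem:crit}, which shows that the critical points of the GP likelihood under a Pareto mixture are nondegenerate local maxima. We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{a:tail} and \ref{a:range} hold, and let $z>0$.
\begin{enumerate}
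\item[(a)] Let $T$ be a fixed tree with $K$ leaves, let $u_{\min}\le u_{\max}\le\infty$, and set $J=\min\{\log(u_{\max}/u_{\min}),\allowbreak\log(1+k_n/K)\}$. With probability at least $1-e^{-z}$, for all thresholds $u_1,\dots,u_K$ between $u_{\min}$ and $u_{\max}$,
\[
\cD_u(\widehat\theta_{T,u},\theta^*_{T,u})\le C\{K\log(2+J)+z\}.
\]
\item[(b)] With probability at least $1-e^{-z}$, for all trees $T$ and all thresholds $u_1,\dots,u_{|T|}\ge u_{\min}$,
\[
\cD_u(\widehat\theta_{T,u},\theta^*_{T,u})\le C\{\chi(|T|)+z\}.
\]
\end{enumerate}
\end{theorem}

Part (b) applies when the splits, the number of leaves and the thresholds are all chosen from the sample used for estimation. The following corollary puts the theorem in the form of \cite{FHLT}.

\begin{corollary}\label{cor:main}
Let Assumptions \ref{a:tail} and \ref{a:range} hold, and let $u_0\in(0,1]$. For each constant threshold $u\in[u_{\min},u_{\max}]$, let $T(u)$ be a tree with at most $K$ leaves, each of which satisfies
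\begin{equation}\label{eq:bal}
\pr(Y>u_{\max}\mid\bX\in\cT_\ell)\ge u_0k_n/n .
\end{equation}
Let
\[
\mathcal R=\sup_{u_{\min}\le u\le u_{\max}}\int\delta\big(\widehat\theta_{T(u),u}(\bx),\theta^*_{T(u),u}(\bx)\big)^2\,\dd\pr_{\bX}(\bx).
\]
Set $r_n=K/k_n$ if $T(u)$ is one fixed tree, and $r_n=\chi(K)/k_n$ if it depends on $u$ or on the data. Then, with constants depending only on $\Gamma$ and $u_0$,
\[
\pr(\mathcal R>t)\le\exp(-ck_nt)\quad\text{for }t\ge Cr_n,\qquad\text{and}\qquad\esp[\mathcal R]\le Cr_n .
\]
\end{corollary}

In Theorem 3.5 of \cite{FHLT}, the corresponding bound contains the terms $\exp\{-ck_nt/(K\log^2k_n)\}$ and $Kk_n^{-5/2}t^{-3/2}$, and the expectation is of order $K(\log k_n)^2/k_n$. The covering numbers used there have an exponent of order $d^2$, whereas $d$ enters here through $\log d$ only.

Neither \eqref{eq:bal} nor the use of $\delta$ is a restriction with respect to \cite{FHLT}. The first column of the matrix in their Assumption 3.4 is $O(\sigma^{-1}\pr(Y\ge u\mid\bX\in\cT_\ell))$. With the normalization $n/k_n$ used in their proofs, that assumption therefore implies a bound of the form \eqref{eq:bal}. It also forces the set of scales to remain bounded, in which case $\delta$ is equivalent to their distance. Our result lets the scale grow with the threshold, as the target $u\gamma_0(\bx)$ does. In exchange for dropping their Assumption 3.4, we require uniformity in $\bx$ (Assumption \ref{a:tail}) and Assumption \ref{a:range}.

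\begin{remark}
Assumption \ref{a:range} is used only to obtain \eqref{eq:qg}. For an arbitrary $\Gamma$, the same proof gives Theorem \ref{th:main} for all trees and thresholds whose leaves satisfy \eqref{eq:qg} with a prescribed constant, on which $C$ then depends.
\end{remark}

\subsection{Misspecification bias}\label{sub:bias}

The bias has two sources: the Pareto approximation, and the variation of $\gamma_0$ inside the leaves. Let $\overline\gamma_{T,u}$ be equal to $\esp[\gamma_0(\bX)\mid\bX\in\cT_\ell,Y>u_\ell]$ on $\cT_\ell$, and set
\[
\mathcal B(T,u)=n\,\esp\Big[\big\{b(\bX,u(\bX))^2+(\gamma_0(\bX)-\overline\gamma_{T,u}(\bX))^2\big\}\one_{Y>u(\bX)}\Big].
\]

\begin{proposition}\label{pr:bias}
Under Assumption \ref{a:tail} alone, both bounds of Theorem \ref{th:main} hold for $\cD_u(\widehat\theta_{T,u},\theta_{0,u})$, after adding $C\mathcal B(T,u)$ to their right-hand sides.
\end{proposition}

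\subsection{Oracle inequalities for the pruning step}\label{sub:prune}

For a constant threshold $u$, write $\mathbb L_u(\theta)=n\,\esp[\phi(Y-u,\theta(\bX))\one_{Y>u}]$.

\begin{theorem}\label{th:prune}
Let Assumption \ref{a:tail} hold with $\mathcal S_u=[u/B,Bu]$, $B\ge B_0$. There are constants $C_0$ and $C$, depending only on $\Gamma$ and $B$, with the following property. Suppose that $\pen(K)\ge C_0\chi(K)$ for all $K$, and let $z>0$. With probability at least $1-e^{-z}$, for all $u\ge u_{\min}$, all families $\mathfrak T$ and all $\widehat T$ satisfying \eqref{eq:prune}:
\begin{enumerate}
\item[(a)] $\displaystyle\cD_u(\widehat\theta_{\widehat T,u},\theta_{0,u})\le C\inf_{T\in\mathfrak T}\{\mathcal B(T,u)+\pen(|T|)+z\}$;
\item[(b)] if Assumption \ref{a:range} holds and $\mathfrak T$ is the set of subtrees of a tree $T_{\max}$, then
\[
\cD_u(\widehat\theta_{\widehat T,u},\theta^*_{T_{\max},u})\le C\min_{T\in\mathfrak T}\big\{\mathbb L_u(\theta^*_{T_{\max},u})-\mathbb L_u(\theta^*_{T,u})+\pen(|T|)+z\big\}.
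\]
\end{enumerate}
\end{theorem}

The linear penalty $\pen(K)=k_n\lambda K$ of \cite{FHLT} is allowed with $\lambda=C_0\log\{d(2+k_n)\}/k_n$. If a subtree with $K_0$ leaves has maximal expected likelihood, (b) then bounds $\cD_u/k_n$ by $C[K_0\log\{d(2+k_n)\}+z]/k_n$. Theorem 3.9 of \cite{FHLT} has an additional logarithm and a constant depending on the target tree. It also requires $\lambda\ge c(\log k_n/k_n)^{1/2}$ and an upper bound on $\lambda$ involving an unknown likelihood gap.

\subsection{Lower bounds}\label{sub:lower}

Fix $u=u_{\min}$ and $0<k_n\le n/2$. Let $\mathcal P_K$ be the following set of laws: $\bX$ is uniform on $[0,1]^d$, the function $\gamma_0$ takes its values in $\Gamma$ and is constant on the leaves of a tree with at most $K$ leaves, $\overline F(y|\bx)=(k_n/n)(y/u)^{-1/\gamma_0(\bx)}$ for $y\ge u$, and $Y=0$ with the remaining probability. These laws have $b=0$ at all thresholds above $u_{\min}$.

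\begin{theorem}\label{th:lower}
Let $3\le K\le k_n$ and $\mathcal S_u\supset[u/B_0,B_0u]$. Below, the infima are over all estimators.
\begin{enumerate}
\item[(a)] If $T$ consists of $K$ slabs of equal volume, then $\inf_{\widetilde\theta}\sup_{\mathcal P_K}\esp[\cD_u(\widetilde\theta,\theta^*_{T,u})]\ge cK$.
\item[(b)] $\sup_{\mathcal P_K}\esp\big[\sup_{|T|\le K}\cD_u(\widehat\theta_{T,u},\theta^*_{T,u})\big]\ge c\min\{\chi(K),k_n\}$.
\item[(c)] $\inf_{\widetilde\theta}\sup_{\mathcal P_K}\esp[\cD_u(\widetilde\theta,\theta_{0,u})]\ge c\min\{\chi(K),k_n\}$.
\end{enumerate}
\end{theorem}

We always have $\cD_u\le k_n$. Hence Theorem \ref{th:main}(b) has the exact order in $K$, $d$ and $k_n$, and so does Theorem \ref{th:main}(a) when $u_{\max}/u_{\min}$ is bounded. Moreover, \eqref{eq:prune} over all trees, with $\pen=C_0\chi$, attains the minimax rate on each of these classes without knowing $K$.

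Finally, Assumption \ref{a:range} cannot be removed, and the constant $1$ in it cannot be replaced by $2$.

\begin{proposition}\label{pr:fail}
There is an absolute constant $\epsilon\in(0,1/3)$ with the following property. If $\Gamma\supset[\epsilon,2]$ and $\mathcal S_u\supset[u/B_0,B_0u]$, then for all $n$ and $k_n$, and any choice of the maximizers $\theta^*(\mathcal X,u)$,
\[
\inf_{\widetilde\theta}\sup_{\mathcal P_2}\pr\big(\delta(\widetilde\theta,\theta^*(\mathcal X,u))\ge c\big)\ge1/2 .
\]
\end{proposition}

\section{Illustration on the Burr model}\label{sec:ex}

The simulations of \cite{FHLT} use $X$ uniform on $[0,1]$ and $\overline F(y|x)=(1+y^{1/\gamma_0(x)})^{-1}$, with $\gamma_0(x)\in\Gamma=[1/2,3/2]$. Assumption \ref{a:range} holds. The integrand defining $b$ is at most $u^{-1/\gamma_0(x)}e^{-s/\gamma_0(x)}$, so that $b(x,u)\le\gamma_0(x)u^{-1/\gamma_0(x)}$. All our upper bounds thus apply once $u_{\min}$ is large.

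In the step-wise design, $\gamma_0$ takes the values $\gamma_\ell=1/2,1,3/2$ on three intervals. With the common threshold $u=n^{1/2}$, we have $k_n\asymp n^{2/3}$, and $\mathcal B(T,u)$ is bounded for the true partition. Theorem \ref{th:prune}(a), over all trees and with $\pen=C_0\chi$, gives $\cD_u/k_n=O_{\pr}(n^{-2/3}\log n)$. However, the first interval then has a bounded expected number of excesses. This is why leaves are weighted by $m(\cT_\ell,u_\ell)$, and why leaf-wise thresholds are useful. On the true partition, with any thresholds $u_\ell\asymp n^{\gamma_\ell/3}$, possibly random, Proposition \ref{pr:bias} gives a squared error $O_{\pr}(n^{-2/3}\log\log n)$ under the unconditional law of $X$.

\section{Conclusion}

Under uniform regular variation and Assumption \ref{a:range}, the GP likelihood has a unique maximum with quadratic decay in every leaf. This yields deviation bounds of optimal order for GP regression trees. The bounds for the true parameter and the first oracle inequality hold for every range of tail indices.

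Three points are left open. We do not characterize the ranges $\Gamma$ lying between Assumption \ref{a:range} and Proposition \ref{pr:fail}. Our constants come from a compactness argument and are not explicit. Finally, as in \cite{FHLT}, the pruned tree is compared with the subtrees of $T_{\max}$: we do not prove that greedy growing produces a subtree with small bias.

\appendix

\section{Proofs}\label{app:proofs}

The proofs rely on the covering lemma of Appendix \ref{app:cov} and on the deterministic lemmas of Appendix \ref{app:tech}. We first move to the logarithmic scale. For a threshold $u$, identify $\theta$ with $\vartheta=(\eta,\gamma)$, where $\eta=\log(\sigma/u)$. Then $\delta=\min(1,\|\vartheta-\vartheta'\|_\infty)$ and $\phi(y-u,\theta)=f_\vartheta(\log(y/u))-\log u$, with
\[
f_\vartheta(s)=-\eta-(1+1/\gamma)\log\{1+\tau(e^s-1)\},\qquad\tau=\gamma e^{-\eta}.
\]
For laws $G,G'$ on $[0,\infty)$ with finite means, let $L_G(\vartheta)=\int f_\vartheta\,\dd G$ and $W(G,G')=\int_0^\infty|\overline G-\overline{G'}|$. We have
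\[
\log\{1+\tau(e^s-1)\}=s+\log\{e^{-s}+\tau(1-e^{-s})\}.
\]
Hence $f_\vartheta$ and each of its derivatives in $\vartheta$ are Lipschitz in $s$ and are $O(1+s)$, uniformly for $\vartheta$ in a compact set $\mathcal K\subset\R\times(0,\infty)$. In particular,
\begin{equation}\label{eq:lip}
\|L_G-L_{G'}\|_{C^2(\mathcal K)}\le C_{\mathcal K}\,W(G,G').
\end{equation}

Let $\Ex_\gamma$ be the exponential law with mean $\gamma$, so that $W(\Ex_\gamma,\Ex_{\gamma'})=|\gamma-\gamma'|$. If $S\sim\Ex_\gamma$, then $e^S-1$ is GP with parameter $(\gamma,\gamma)$. Thus $(\log\gamma,\gamma)$ is the unique maximizer of $L_{\Ex_\gamma}$ on $\R\times(0,\infty)$. Let $\mathcal M$ be the set of mixtures of the laws $\Ex_\gamma$, $\gamma\in\Gamma$.

Let $G_{A,u}$ be the law of $\log(Y/u)$ given $\bX\in A$ and $Y>u$, and let $\widehat G_{A,u}$ be its empirical version. By convexity of $W$,
\begin{equation}\label{eq:near}
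W\big(G_{A,u},\,\esp[\Ex_{\gamma_0(\bX)}\mid\bX\in A,Y>u]\big)\le\esp[b(\bX,u)\mid\bX\in A,Y>u]\le\varepsilon_0 .
\end{equation}
In the upper bounds, all suprema are dominated by measurable variables, so they may be read with outer probability.

\subsection{Concentration inequalities}

We use the following form of Yurinskii's inequality \cite{Yur}.

\begin{proposition}\label{pr:yur}
Let $\xi_1,\dots,\xi_r$ be independent random elements of a normed space, such that the norms of their sums are measurable and $\esp[e^{a\|\xi_i\|}]\le a'$ for some $a,a'>0$. Let $S=\|\sum_i\xi_i\|$. Then $\pr(S\ge\esp S+t)\le\exp\{-c\min(t^2/r,t)\}$ for $t>0$, where $c$ depends only on $a$ and $a'$.
\end{proposition}

Indeed, the $i$th increment of the Doob martingale of $S$ is bounded by $\|\xi_i\|+\esp\|\xi_i\|$, and Bernstein's inequality applies. The next lemma is a classical Poisson comparison.

\begin{lemma}\label{lem:poi}
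The law of the point process $\{(\bX_i,Y_i):Y_i>u_{\min}\}$ has density at most $3$ with respect to the law of the Poisson process with the same intensity.
\end{lemma}

\begin{proof}
Given their number of points $j$, the two processes have the same law. Let $p_\mu$ be the Poisson mass function with mean $\mu$. The density is the ratio of the binomial mass at $j$ to $p_{k_n}(j)$, which equals $p_{n-k_n}(n-j)/p_n(n)$. Fourier inversion and $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ give $p_\mu\le\{\pi/(8\mu)\}^{1/2}$. Stirling's bound gives $p_n(n)\ge1/(e\sqrt n)$. As $k_n\le n/2$, the ratio is at most $e\sqrt\pi/2<3$.
\end{proof}

\subsection{Deviation results}

Only Assumption \ref{a:tail} is used in this section. Let $N(A,y)=\sum_i\one_{\bX_i\in A,Y_i>y}$, and define
\begin{align*}
D(A,u)&=\sup_{y\ge u}|N(A,y)-m(A,y)|+\int_u^\infty|N(A,y)-m(A,y)|\,\frac{\dd y}{y},\\
H(A,u)&=\frac{\min\{m(A,u),D(A,u)\}^2}{m(A,u)},
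\end{align*}
with $0/0=0$. Write $N,m,D$ for the values at $(A,u)$. The survival functions of $\widehat G_{A,u}$ and $G_{A,u}$ differ at $s$ by
\[
N^{-1}\big\{N(A,ue^s)-m(A,ue^s)+(m-N)\overline G_{A,u}(s)\big\}.
\]
The mean of $G_{A,u}$ is bounded, by Lemma \ref{lem:tail}. Therefore
\begin{equation}\label{eq:WD}
W(\widehat G_{A,u},G_{A,u})\le CD/m\quad\text{if }D\le m/2,\qquad\qquad H(A,u)\ge m/4\quad\text{otherwise.}
\end{equation}

Let $v_j=u_{\min}e^j$ for integers $j\ge0$, and let $H^*(A)=\sup\{H(A,v_j):v_j\le u_{\max}\}$. If $v_j\le u<v_{j+1}$, then $D(A,u)\le D(A,v_j)$, and $\kappa m(A,v_j)\le m(A,u)\le m(A,v_j)$ by Lemma \ref{lem:tail}. Thus
\begin{equation}\label{eq:Hstar}
H(A,u)\le\kappa^{-1}H^*(A),\qquad u_{\min}\le u\le u_{\max}.
\end{equation}

\begin{theorem}\label{th:H}
For a fixed tree with $K$ leaves, $\sum_\ell H^*(\cT_\ell)\le C\{K\log(2+J)+z\}$ with probability at least $1-e^{-z}$. Moreover, for $u_{\max}=\infty$, with probability at least $1-e^{-z}$ all trees satisfy $\sum_\ell H^*(\cT_\ell)\le C\{\chi(|T|)+z\}$.
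\end{theorem}

\begin{proof}
By Lemma \ref{lem:poi}, we may assume that the exceedances form a Poisson process, the factor $3$ being absorbed in $C$. Disjoint sets then carry independent variables.

\emph{Step 1: one set.} Let $\Xi(A,u)$ be the sum of $1+\log(Y/u)$ over the points with $\bX\in A$ and $Y>u$. The exponential formula for Poisson processes and Lemma \ref{lem:tail} give
\begin{equation}\label{eq:Xi}
\esp[e^{c\,\Xi(A,u)}]\le e^{Cm(A,u)}.
\end{equation}
We claim that $\esp[e^{cH(A,u)}]\le C$. This is clear if $m\le1$, because $H\le m$. If $m>1$, write the process as a superposition of $r=\lceil m\rceil$ independent Poisson processes with equal intensities. Then $D$ is the norm of the sum of their $r$ centered counting functions. The $i$th norm is at most $\Xi_i+\esp\Xi_i$, where $\Xi_i$ is the analogue of $\Xi(A,u)$, and it has a bounded exponential moment as in \eqref{eq:Xi}. By Doob's inequality and Lemma \ref{lem:tail},
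\[
\esp D\le2\sqrt m+\int_0^\infty m(A,ue^s)^{1/2}\,\dd s\le C\sqrt m .
\]
For $t<m$, Proposition \ref{pr:yur} yields $\pr(H>t)\le\pr(D>\sqrt{mt})\le Ce^{-ct}$. For $t\ge m$, $\pr(H>t)=0$. The claim follows.

Next, $H(A,v_j)\le(1-\kappa)^jm(A,u_{\min})$, which is at most $1$ for $j\ge C\log(2+m(A,u_{\min}))$. Summing over the remaining indices,
\begin{equation}\label{eq:mgf}
\esp[e^{cH^*(A)}]\le C\min\{1+\log(u_{\max}/u_{\min}),\ \log(2+m(A,u_{\min}))\}.
\end{equation}

\emph{Step 2: one partition.} Let $A_1,\dots,A_K$ be disjoint. The inequality of arithmetic and geometric means and concavity give $\prod_\ell\log(2+m(A_\ell,u_{\min}))\le\{\log(2+k_n/K)\}^K$. By independence and \eqref{eq:mgf},
\[
\esp\Big[\exp\Big(c\sum_\ell H^*(A_\ell)\Big)\Big]\le\{C(2+J)\}^K .
\]
Markov's inequality proves the first assertion.

\emph{Step 3: all trees.} The set function $\Delta(A)=\Xi(A,u_{\min})+\esp\,\Xi(A,u_{\min})$ is additive, and it dominates both $m(A,u)$ and $D(A,u)$ for all $u\ge u_{\min}$. Let $A'\subset A$, and let $h$ and $h'$ be the values of $\min(m,D)$ at $(A,u)$ and $(A',u)$. Then $h\le h'+\Delta(A\setminus A')$ and $h+h'\le2m(A,u)$. Hence $h^2\le h'^2+2m(A,u)\Delta(A\setminus A')$, and
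\[
H^*(A)\le H^*(A')+2\Delta(A\setminus A').
\]
Given a tree with $K$ leaves, take its bracket $(A_1,\dots,A_K,R)$ from Lemma \ref{lem:br}. The sets $\cT_\ell\setminus A_\ell$ form a partition of $R$, so
\[
\sum_\ell H^*(\cT_\ell)\le\sum_\ell H^*(A_\ell)+2\Delta(R).
\]
Call $\Sigma$ the right-hand side. By Step 2, \eqref{eq:Xi}, independence and $m(R,u_{\min})\le K$, we have $\esp[e^{c\Sigma}]\le e^{C\chi(K)}$. There are at most $e^{C\chi(K)}$ brackets. So, outside an event of probability $e^{-z-K}$, all of them satisfy $\Sigma\le C\{\chi(K)+z\}$. We conclude by summing over $K\ge1$.
\end{proof}

For the pruning step we need to compare the likelihoods of two different trees. The argument follows the usual bracketing scheme of model selection, see \cite{Massart}. Let $\mathcal F_K$ be the set of functions with values in $\mathcal K=[-\log B,\log B]\times\Gamma$ that are constant on the leaves of a tree with $K$ leaves. Write $\nu(h)=\sum_ih(\bX_i,Y_i)-n\esp[h(\bX,Y)]$ and
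\[
h_{\vartheta,\vartheta',u}(\bx,y)=(f_{\vartheta(\bx)}-f_{\vartheta'(\bx)})(\log(y/u))\,\one_{y>u}.
\]

\begin{lemma}\label{lem:pair}
Let $\varepsilon\in(0,1]$ and $z>0$. With probability at least $1-e^{-z}$, for all $K,K'$, all $\vartheta\in\mathcal F_K$, $\vartheta'\in\mathcal F_{K'}$ and all $u\ge u_{\min}$,
\[
\nu(h_{\vartheta,\vartheta',u})\le\varepsilon\,\cD_u(\vartheta,\vartheta')+C\varepsilon^{-1}\{\chi(K)+\chi(K')+z\},
\]
where $C$ depends only on $\Gamma$ and $B$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tail}, there is $u^\dagger$ with $m(\mathcal X,u^\dagger)\le1$ and $0\le\log(u^\dagger/u_{\min})\le C\log(2+k_n)$. Cut $[u_{\min},u^\dagger)$ into at most $C(2+k_n)^2$ intervals $I$ on which $\lfloor m(\mathcal X,u)\rfloor$ and $\lfloor(1+k_n)\log u\rfloor$ are constant. For these, let $\omega_I$ be the indicator of $\bigcup_{u,u'\in I}(u,u']$, so that $n\esp[\omega_I(Y)]\le1$. For the last interval $I=[u^\dagger,\infty)$, let $\omega_I(y)=\{1+\log(y/u^\dagger)\}\one_{y>u^\dagger}$.

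Fix $K$ and $K'$, and set $\zeta=K/(K+k_n)$ and $\zeta'=K'/(K'+k_n)$. Classify the triples $(\vartheta,\vartheta',u)$ according to the interval $I$ containing $u$, the brackets of the two trees, and the squares containing the leaf values of $\vartheta$ and $\vartheta'$ in grids of $\mathcal K$ with meshes $\zeta$ and $\zeta'$. There are at most $e^{C\{\chi(K)+\chi(K')\}}$ classes. Let $R,R'$ be the remainders of the two brackets, and let $\Phi(y)=\{1+\log(y/u_{\min})\}\one_{y>u_{\min}}$. By the regularity of $f_\vartheta$, two functions $h$ of the same class differ by at most
\[
\omega(\bx,y)=C\big\{(\zeta+\zeta')\Phi(y)+\one_{\bx\in R\cup R'}\Phi(y)+\omega_I(y)\big\}.
\]

Let $V(g)=n\esp[g^2e^{a|g|}]$, which is convex in $g$. For a small enough constant $a$, Lemma \ref{lem:tail} gives
\[
n\esp[\omega]+V(4\omega)\le C(K+K'),\qquad V(2h_{\vartheta,\vartheta',u})\le C\,\cD_u(\vartheta,\vartheta').
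\]
For the second bound, we condition on $\bX$ and use $|h_{\vartheta,\vartheta',u}|\le C\delta(\vartheta(\bx),\vartheta'(\bx))\{1+\log(y/u)\}\one_{y>u}$.

Choose one $h_0$ in each class and put $g=h_0+\omega$. Every $h$ in the class satisfies $h\le g\le h+2\omega$. Hence
\[
\nu(h)\le\nu(g)+2n\esp[\omega],\qquad V(g)\le\{V(2h)+V(4\omega)\}/2 .
\]
For $0<\lambda\le a$, we have $\log\esp[e^{\lambda\nu(g)}]\le n\esp[e^{\lambda g}-1-\lambda g]\le\lambda^2V(g)$. So $\nu(g)\le\lambda V(g)+z'/\lambda$ with probability at least $1-e^{-z'}$. Take $\lambda=c\varepsilon$ and $z'=C\{\chi(K)+\chi(K')\}+K+K'+z$, and sum over the classes and over $K,K'$.
\end{proof}

\subsection{Proof of Theorems \ref{th:curv} and \ref{th:main}}

By \eqref{eq:near}, $G_{A,u}$ is within distance $\varepsilon_0$ of $\mathcal M$. Theorem \ref{th:curv} thus follows from Lemma \ref{lem:stab}(i) and (ii).

If $D\le m/2$, Lemma \ref{lem:stab}(iii) and \eqref{eq:WD} give $\delta(\widehat\theta(A,u),\theta^*(A,u))\le CD/m$. Otherwise we use $\delta\le1$ and $H\ge m/4$. In both cases,
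\[
m(A,u)\,\delta(\widehat\theta(A,u),\theta^*(A,u))^2\le CH(A,u).
\]
Summing over the leaves and using \eqref{eq:Hstar}, we get $\cD_u(\widehat\theta_{T,u},\theta^*_{T,u})\le C\sum_\ell H^*(\cT_\ell)$. Theorem \ref{th:H} concludes the proof. \qed

\subsection{Proof of Corollary \ref{cor:main}}

By \eqref{eq:bal}, $m(\cT_\ell,u)\ge u_0k_n\pr(\bX\in\cT_\ell)$. Hence $u_0k_n\mathcal R\le\sup_u\cD_u(\widehat\theta_{T(u),u},\theta^*_{T(u),u})$. Also $m(\mathcal X,u_{\max})\ge u_0k_n$, so Lemma \ref{lem:tail} gives $J\le C\log(e/u_0)$. Theorem \ref{th:main} now yields $\pr(\mathcal R>C(r_n+z/k_n))\le e^{-z}$ for all $z>0$, which implies both statements. \qed

\subsection{Proof of Proposition \ref{pr:bias}}

Let $A$ be a leaf with threshold $u$, and suppose that $D\le m/2$. Lemma \ref{lem:stab}(iii) applies to $G=\Ex_{\gamma_0(\bx)}$ for any $\Gamma$. With \eqref{eq:near} and \eqref{eq:WD}, it gives, for $\bx\in A$,
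\[
\delta(\widehat\theta(A,u),\theta_{0,u}(\bx))\le C\Big\{\frac Dm+\esp\big[b(\bX,u)+|\gamma_0(\bX)-\gamma_0(\bx)|\ \big|\ \bX\in A,Y>u\big]\Big\}.
\]
Square this, use Jensen's inequality, and integrate in $\bx$ against $m(\cdot,u)$. A leaf with $D>m/2$ contributes at most $4H(A,u)$. Thus $\cD_u(\widehat\theta_{T,u},\theta_{0,u})\le C\sum_\ell H^*(\cT_\ell)+C\mathcal B(T,u)$, and Theorem \ref{th:H} applies. \qed

\subsection{Proof of Theorem \ref{th:prune}}

We work on the event of Lemma \ref{lem:pair}, with a small constant $\varepsilon$ and with $C_0=C/\varepsilon$. Let $\widehat\vartheta$ be the selected fit. Let $T\in\mathfrak T$, and let $\vartheta$ be constant on the leaves of $T$, with values in $\mathcal K$. By \eqref{eq:prune},
\begin{align}
\mathbb L_u(\vartheta)-\mathbb L_u(\widehat\vartheta)&\le\nu(h_{\widehat\vartheta,\vartheta,u})+\pen(|T|)-\pen(|\widehat T|)\notag\\
&\le\varepsilon\,\cD_u(\widehat\vartheta,\vartheta)+2\pen(|T|)+C_0z .\label{eq:basic}
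\end{align}

(a) Take $\vartheta=(\log\overline\gamma_{T,u},\overline\gamma_{T,u})$ and $\vartheta_0=(\log\gamma_0,\gamma_0)$. Their values lie in $\mathcal K$ by Lemma \ref{lem:stab}(i). Fix $\bx$, evaluate all functions at $\bx$, and let $G$ be the law of $\log(Y/u)$ given $\bX=\bx$ and $Y>u$. The function $L_{\Ex_{\gamma_0}}$ has zero gradient at $\vartheta_0$ and satisfies Lemma \ref{lem:stab}(ii). By \eqref{eq:lip}, $L_G-L_{\Ex_{\gamma_0}}$ is Lipschitz on $\mathcal K$ with constant $Cb(\bx,u)$. Therefore
\begin{align*}
L_G(\vartheta)-L_G(\widehat\vartheta)&\ge c\,\delta(\widehat\vartheta,\vartheta_0)^2-C(\overline\gamma_{T,u}-\gamma_0)^2-Cb(\bx,u)\,\delta(\widehat\vartheta,\vartheta)\\
&\ge\frac c2\,\delta(\widehat\vartheta,\vartheta_0)^2-C\big\{(\overline\gamma_{T,u}-\gamma_0)^2+b(\bx,u)^2\big\}.
\end{align*}
After integration, the left-hand side of \eqref{eq:basic} is at least $c\,\cD_u(\widehat\vartheta,\vartheta_0)-C\mathcal B(T,u)$. Since $\cD_u(\widehat\vartheta,\vartheta)\le2\cD_u(\widehat\vartheta,\vartheta_0)+C\mathcal B(T,u)$, (a) follows for $\varepsilon$ small enough.

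(b) Let $\mathcal E(\vartheta)=\mathbb L_u(\theta^*_{T_{\max},u})-\mathbb L_u(\vartheta)$. If $\vartheta$ is constant on the leaves of $T_{\max}$, Theorem \ref{th:curv} applied in each of these leaves gives $\mathcal E(\vartheta)\ge c\,\cD_u(\vartheta,\theta^*_{T_{\max},u})$. This holds for $\widehat\vartheta$ and for $\vartheta=\theta^*_{T,u}$. For $\varepsilon\le c/4$, \eqref{eq:basic} becomes
\[
\mathcal E(\widehat\vartheta)-\mathcal E(\vartheta)\le\{\mathcal E(\widehat\vartheta)+\mathcal E(\vartheta)\}/2+2\pen(|T|)+C_0z .
\]
Hence $c\,\cD_u(\widehat\vartheta,\theta^*_{T_{\max},u})\le\mathcal E(\widehat\vartheta)\le3\mathcal E(\vartheta)+4\pen(|T|)+2C_0z$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Projecting the shape $\widetilde\gamma$ of an estimator on $\Gamma$ does not increase the loss, and then $\delta\ge c|\widetilde\gamma-\gamma_0|$.

(a) In each slab, let $\gamma_0$ be equal to $\gamma_{\min}$ or to $\gamma_{\min}+c_1(K/k_n)^{1/2}$. Then $\theta^*_{T,u}=\theta_{0,u}$. For two choices that differ in one slab, the Kullback--Leibler divergence between the laws of the sample is at most $Cc_1^2$. For small $c_1$, their total variation distance is at most $1/2$. Assouad's lemma \cite[Chapter 2]{Tsy} gives the bound.

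For (b) and (c), cut the cube along the first coordinate into $K_1=\lfloor K/3\rfloor$ equal slabs. Each has $M=k_n/K_1\ge2+k_n/K$ expected excesses. Cut each slab into $r$ equal boxes along each of the $d$ coordinates in turn. This gives $dr$ candidate boxes per slab, each with $\mu=M/r$ expected excesses. Two distinct candidates share at most a fraction $1/r$ of their volume. Draw one candidate uniformly in each slab, independently. Set $\gamma_0=\gamma_{\max}$ on the drawn boxes and $\gamma_0=\gamma_{\min}$ elsewhere. Isolating one box in each slab takes at most $3K_1\le K$ leaves, so the law belongs to $\mathcal P_K$.

Let $I_0$ be the Kullback--Leibler divergence of $\Ex_{\gamma_{\max}}$ from $\Ex_{\gamma_{\min}}$, and let $r_0\ge16$ be an integer constant chosen below. Take for $r$ the smallest integer $r\ge r_0$ with $I_0M/r\le\frac14\log(dr)$. Given the draws in the other slabs, the law of the sample has divergence $I_0\mu$ from the law with no box in the current slab. By Fano's inequality \cite[Chapter 2]{Tsy}, any rule misidentifies the drawn box with probability at least
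\[
1-\frac{I_0\mu+\log2}{\log(dr)}\ge\frac12 .
\]
If $r=r_0$, then $\mu=M/r_0$. Otherwise, minimality gives $\mu\ge c\log(dr)$, so that $\log(dM)=\log(dr)+\log\mu\le C\mu$. In both cases $K_1\mu\ge c\min\{\chi(K),k_n\}$. It remains to find rules for which each misidentification costs at least $c\mu$.

(c) In each slab, select the candidate whose function $\gamma_0$ is closest to $\widetilde\gamma$ in $L^2$. Two such functions have squared distance at least $\mu(\gamma_{\max}-\gamma_{\min})^2/k_n$. By the triangle inequality, a wrong selection forces the slab to contribute at least $c\mu$ to $\cD_u(\widetilde\theta,\theta_{0,u})$.

(b) Let $g=\min(1,\gamma_{\max}-\gamma_{\min})$. The drawn box has population shape $\gamma^*=\gamma_{\max}$. Any other candidate $A$ has $W(G_{A,u},\Ex_{\gamma_{\min}})\le C/r$. By Lemma \ref{lem:stab}(iii), it has $\gamma^*\le\gamma_{\max}-g/2$ if $r_0$ is large enough. Select the candidate with the largest fitted shape $\widehat\gamma$. If this selection is wrong, then $|\widehat\gamma-\gamma^*|\ge g/4$ for the selected box or for the drawn box. Consider the tree isolating such a box in every slab where the selection is wrong. It has at most $K$ leaves, and each of these boxes contributes at least $\mu g^2/16$ to its loss. \qed

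\subsection{Proof of Proposition \ref{pr:fail}}

For $p\in[0,1/2]$, let $\gamma_0=\epsilon$ on $\{x^{(1)}\le p\}$ and $\gamma_0=1/3$ elsewhere. Then $G_{\mathcal X,u}=p\Ex_\epsilon+(1-p)\Ex_{1/3}$. By Lemma \ref{lem:stab}(i), $\theta^*(\mathcal X,u)$ maximizes the likelihood with the scale unconstrained. We use the notations $t=\log\tau$ and $U$ from the proof of Lemma \ref{lem:crit}, and show that the maximizer jumps across $\tau=41$ as $p$ varies.

For the law $\Ex_{1/\alpha}$, $U$ equals $U_\alpha=\int_0^\infty\tau(1+\tau y)^{-1}(1+y)^{-\alpha}\dd y$. Partial fractions give
\[
U_1=\frac{\tau\log\tau}{\tau-1},\qquad U_{\alpha+1}=\frac{\tau}{\tau-1}\Big(U_\alpha-\frac1\alpha\Big).
\]
At $\tau=41$, these formulas and \eqref{eq:mom}, \eqref{eq:ode} give
\[
U_3=2.43598\ldots,\qquad U_3'=\frac{41-3U_3}{40}=0.84230\ldots,\qquad U_3''=\frac{3U_3-4U_3'}{40}=0.09846\ldots
\]
In particular $U_3''U_3^2<0.585<0.597<U_3'^3$. For the law $\Ex_\epsilon$, we have $0\le U''\le U'\le U\le\tau\epsilon/(1-\epsilon)$. The function $U$ is linear in the law. So there is an absolute $\zeta\in(0,1)$ such that, for all small $\epsilon$, all $p\in[0,1/2]$ and $|t-\log41|\le\zeta$, the mixture satisfies
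\[
U>1,\qquad3U'>U,\qquad U''U^2<U'^3 .
\]

Suppose that a maximizer $(t,\gamma)$ lies in this strip. By \eqref{eq:Lt}, $\gamma=\min(U,\gamma_{\max})$ and $(1+1/\gamma)U'=1$. If $U\ge\gamma_{\max}$, then $(1+1/\gamma)U'\ge(1+\gamma_{\max})U'/U>1$, a contradiction. Otherwise the maximizer is an interior critical point, and \eqref{eq:hess} has a negative determinant, again a contradiction. Thus no maximizer lies in the strip.

For $p=0$, the maximizer has $\tau=1$. Let now $p=1/2$. By \eqref{eq:Lt}, the likelihood is at most $\log(\tau/U)$. As $U$ is concave in $\tau$ and vanishes at $\tau=0$, this is less than $\log41$ for all $\tau\le41$. At $\tau=1/\epsilon$, the component $\Ex_{1/3}$ has $U\le\log(1/\epsilon)+1/3$, and the component $\Ex_\epsilon$ has $U\le\log3$ by Jensen's inequality. With $\gamma=2$, the likelihood there is at least $\frac14\log(1/\epsilon)-3$. So for small $\epsilon$, every maximizer has $\tau>41$.

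Since $[0,1/2]$ is connected, there are arbitrarily close $p,p'$ whose chosen maximizers lie on opposite sides of the strip. As $t=\log\gamma-\eta$, their distance $\delta$ is at least some constant $2c$. The two laws of the sample are within total variation $n|p-p'|$. For any estimator, the two probabilities of an error at least $c$ therefore add up to at least $1-n|p-p'|$. \qed

\section{Covering numbers}\label{app:cov}

\begin{lemma}\label{lem:br}
For each $K$, there is a deterministic family of at most $\{12ed(1+k_n/K)\}^K$ partitions $(A_1,\dots,A_K,R)$ of $\mathcal X$, called brackets, with $m(R,u_{\min})\le K$, such that every tree with $K$ leaves has a bracket with $A_\ell\subset\cT_\ell$ for all $\ell$.
\end{lemma}

\begin{proof}
Let $\mu=m(\cdot,u_{\min})$. For a set $A$, a coordinate $j$ and an integer $i$, let $I$ be the set of reals $a$ with $\lfloor\mu(A\cap\{x^{(j)}\le a\})\rfloor=i$. If $I$ is not empty, put
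\[
A^-=A\cap\bigcap_{a\in I}\{x^{(j)}\le a\},\qquad A^+=A\cap\bigcap_{a\in I}\{x^{(j)}>a\}.
\]
By monotone continuity of $\mu$, we have $\lfloor\mu(A^-)\rfloor=i$ and $\mu(A\setminus A^+)\le i+1$. Thus $A\setminus(A^-\cup A^+)$ has mass at most $1$.

Given a tree, attach $\mathcal X$ to its root. If a node carries $A$ and is split along coordinate $j$ at the point $a$, attach $A^-$ and $A^+$ to its children, with $i$ chosen so that $a\in I$. By induction, each attached set is contained in the cell of its node. Let $A_\ell$ be the sets attached to the leaves, and let $R$ be the complement of their union. Then $\mu(R)\le K-1$.

To count the brackets, label each node with the integer part of the mass of its set. The shape of the tree, the split coordinates and the labels determine all the sets, from the root down. There are at most $(4d)^{K-1}$ choices of shape and coordinates. The leaf labels have sum at most $k_n$, which leaves $\binom{\lfloor k_n\rfloor+K}{K}\le\{e(1+k_n/K)\}^K$ choices. The label of an internal node exceeds the sum of those of its children by $0$, $1$ or $2$, which leaves $3^{K-1}$ further choices.
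\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:crit}
Let $G\in\mathcal M$, and let $(\eta,\gamma)\in\R\times(0,\infty)$ be a critical point of $L_G$. The Hessian at this point is negative definite in each of the following cases:
\[
\text{(i) }\gamma_{\min}\ge1/14;\qquad\text{(ii) }\gamma\le1;\qquad\text{(iii) $G$ is an exponential law.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a scalar inequality.} We use the coordinates $(t,\gamma)$ with $t=\log\tau$. The parametrization by $\tau$ is classical \cite{Grimshaw}, and a change of coordinates preserves definiteness at a critical point. For $S\sim G$, let
\[
q=\{1+\tau(e^S-1)\}^{-1},\qquad q_j=\esp[q^j],\qquad U(t)=\esp[-\log q].
\]
Then $U'=1-q_1$, $U''=q_1-q_2>0$, and $\rho:=U'/U\in(0,1)$. Moreover,
\begin{equation}\label{eq:Lt}
L_G=t-\log\gamma-(1+1/\gamma)U(t).
\end{equation}
At a critical point, $U=\gamma$ and $U'=\gamma/(1+\gamma)$, so that $\rho=q_1=1/(1+\gamma)$. The Hessian there is
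\begin{equation}\label{eq:hess}
\begin{pmatrix}-U''/U'&U'/U^2\\U'/U^2&-1/U^2\end{pmatrix},\qquad\text{with determinant}\quad\frac{U''U^2-U'^3}{U'U^4}.
\end{equation}
We must therefore show that $Q:=U''U^2-U'^3$ is positive at this point. In Steps 2 to 5, we prove three inequalities for a single component $G=\Ex_{1/\alpha}$, at points that need not be critical. In Step 6, we check that they survive mixing.

\emph{Step 2: identities.} Let $\beta=\tau-1$. The distribution function of $q$ is $P(y)=\{\tau y/(1+\beta y)\}^\alpha$ on $(0,1)$, so $y(1+\beta y)P'(y)=\alpha P(y)$. Multiplying by $1/y$, $1$ and $y$, and integrating, we get
\begin{equation}\label{eq:mom}
\alpha U=1+\beta q_1,\qquad\alpha(1-q_1)=q_1+\beta q_2,\qquad\alpha(1-q_2)=2(q_2+\beta q_3).
\end{equation}
Subtracting the second identity from the first, and then differentiating in $t$,
\begin{equation}\label{eq:ode}
\alpha(U-U')=U'+\beta U'',\qquad\beta U'''=\alpha(U'-U'')-(\beta+2)U''.
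\end{equation}

\emph{Step 3: $Q>0$ for all $\alpha>0$ and $0<\tau<9$.} At $t=0$, we have $U=1/\alpha$ and $q_j=\alpha/(\alpha+j)$. Hence
\[
Q(0)=\frac1{\alpha(\alpha+1)(\alpha+2)}-\frac1{(\alpha+1)^3}>0 .
\]
At a zero of $Q$, we have $U''=\rho^3U$, and \eqref{eq:ode} gives $\alpha(1-\rho)=\rho+\beta\rho^3$. Since $Q'=U'''U^2+2UU'U''-3U'^2U''$, we find at such a point
\begin{align}
\beta Q'/U^3&=\alpha(\rho-\rho^3)-(\beta+2)\rho^3+\beta(2\rho^4-3\rho^5)\notag\\
&=\rho^2(1-\rho)\{1-\beta\rho(1-2\rho)\}.\label{eq:barrier}
\end{align}
Now $-1<\rho(1-2\rho)\le1/8$, so this is positive for $-1<\beta<8$. At any zero with $\tau<9$, $Q'$ thus has the sign of $t$. But the first zero to the right of $0$ would have $Q'\le0$, and the first zero to the left would have $Q'\ge0$. So there is no such zero.

\emph{Step 4: $U''>q_1/4$ for $\alpha\le14$ and $\tau\ge9$.} Let $r=q_2/q_1$. Subtract the second identity of \eqref{eq:mom} from the third, divide by $q_1$, and use the strict Cauchy--Schwarz inequality $q_1q_3>q_2^2$. This gives
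\[
\alpha(1-r)=2r-1+\beta(2q_3/q_1-r)>(2r-1)(1+\beta r).
\]
If $r\ge3/4$, the left-hand side is at most $7/2$ and the right-hand side is at least $7/2$. Hence $r<3/4$, which is the claim.

\emph{Step 5: a bound for all $\alpha$ and $\tau$.} Let $\psi(\rho)=\rho^3$ for $\rho\ge1/2$, and $\psi(\rho)=(3\rho-1)/4$ for $\rho<1/2$. This function is convex and $C^1$, and $\psi(\rho)\le\rho^3$ on $[0,1]$. We claim that
\[
\widetilde Q:=U''-U\psi(\rho)>0 .
\]
For $\tau<9$, this follows from Step 3. Suppose that $\widetilde Q$ has a first zero. There $\beta\ge8$ and $\widetilde Q'\le0$. If $\rho\ge1/2$ at this point, then $Q=0$ and $\widetilde Q'=Q'/U^2$, which is positive by \eqref{eq:barrier}. If $\rho<1/2$, put $y=U''/U=(3\rho-1)/4$. We have $4\widetilde Q'=4U'''-3U''+U'$, and \eqref{eq:ode} gives
\[
4\beta\widetilde Q'/U=\alpha(1+\rho)-8y+\beta(\rho-7y),\qquad\alpha(1-\rho)=\rho+\beta y .
\]
Eliminating $\alpha$ and $y$,
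\[
4\beta(1-\rho)\widetilde Q'/U=7\rho^2-7\rho+2+\frac\beta2(1-2\rho)(3-5\rho)>0 .
\]
Both cases contradict $\widetilde Q'\le0$, which proves the claim.

\emph{Step 6: mixtures.} Let $G=\int\Ex_{1/\alpha}\,\dd\pi(\alpha)$. Then $U=\int U_\alpha\,\dd\pi$, and likewise for $U'$, $U''$ and $q_1$. Consider a critical point. If $\tau<9$, Step 3 and H\"older's inequality give
\[
U'<\int(U_\alpha'')^{1/3}U_\alpha^{2/3}\,\dd\pi\le(U'')^{1/3}U^{2/3},
\]
that is, $Q>0$. In case (i) with $\tau\ge9$, Step 4 and $\rho=q_1$ give
\[
U''>q_1/4\ge q_1^2(1-q_1)=U'^3/U^2 .
\]
In case (ii), we have $\rho\ge1/2$. Step 5 and Jensen's inequality for the probability $U_\alpha\,\dd\pi/U$ give $U''/U>\psi(\rho)=\rho^3$. In case (iii), we have $Uq_1=1-q_1$ at the critical point. The first two identities of \eqref{eq:mom} then give $\beta(q_2-q_1^2)=0$. Hence $\tau=1$, and Step 3 applies.
\end{proof}

In the next lemma, $\mathcal M'=\mathcal M$ if Assumption \ref{a:range} holds, and $\mathcal M'=\{\Ex_\gamma:\gamma\in\Gamma\}$ otherwise. Both sets are compact for $W$. For $\mathcal M$, this is because the mixture depends continuously on the mixing measure, for the weak topology, by dominated convergence.

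\begin{lemma}\label{lem:stab}
There are $\varepsilon_1,\eta_0>0$, depending only on $\Gamma$, such that the following holds for every interval $I\supset[-\eta_0,\eta_0]$.
\begin{enumerate}
\item[(i)] If $W(G,\mathcal M)\le2\varepsilon_1$, then $L_G$ has the same maximizers on $I\times\Gamma$ as on $\R\times\Gamma$, and they lie in $[-\eta_0,\eta_0]\times\Gamma$.
\item[(ii)] If $W(G,\mathcal M')\le\varepsilon_1$, the maximizer $\vartheta_G$ is unique, and $L_G(\vartheta_G)-L_G(\vartheta)\ge c\,\delta(\vartheta,\vartheta_G)^2$ on $\R\times\Gamma$.
\item[(iii)] If $G$ is as in (ii) and $G'$ is any law on $[0,\infty)$ with finite mean, then every maximizer $\vartheta'$ of $L_{G'}$ on $I\times\Gamma$ satisfies $\delta(\vartheta',\vartheta_G)\le CW(G,G')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $q$ as above, $\partial_\eta f_\vartheta=1/\gamma-(1+1/\gamma)q$ and $\partial^2_\eta f_\vartheta=-(1+1/\gamma)q(1-q)$. So $L_G$ is always concave in $\eta$. For $G=\Ex_{\gamma'}$, $\partial_\eta L_G$ tends to $1/\gamma$ as $\eta\to-\infty$ and to $-1$ as $\eta\to\infty$, uniformly in $\gamma,\gamma'\in\Gamma$. Hence, for some $\eta_0$ and $c$, and all $\gamma\in\Gamma$,
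\[
\partial_\eta L_G(-\eta_0,\gamma)\ge c,\qquad\partial_\eta L_G(\eta_0,\gamma)\le-c,\qquad\partial^2_\eta L_G(\eta,\gamma)\le-c\quad\text{for }|\eta|\le\eta_0+1 .
\]
These bounds extend to $\mathcal M$ by linearity. By \eqref{eq:lip}, they extend with a smaller $c$ to $W(G,\mathcal M)\le2\varepsilon_1$, for small $\varepsilon_1$. This proves (i).

It also shows that $L_G(\cdot,\gamma)$ has a unique maximizer $\eta_G(\gamma)\in(-\eta_0,\eta_0)$, with $|\eta_G'|\le C$ by the implicit function theorem. The profile $\Lambda_G(\gamma)=L_G(\eta_G(\gamma),\gamma)$ satisfies
\begin{equation}\label{eq:prof}
\Lambda_G(\gamma)-L_G(\eta,\gamma)\ge c\min\{1,|\eta-\eta_G(\gamma)|\}^2 .
\end{equation}

(ii) We have $\Lambda_G'=\partial_\gamma L_G$ and $\Lambda_G''=\det(\nabla^2L_G)/\partial_\eta^2L_G$, evaluated at $(\eta_G(\gamma),\gamma)$. We claim that, after decreasing $\varepsilon_1$, there is $c_1>0$ such that
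\begin{equation}\label{eq:impl}
W(G,\mathcal M')\le\varepsilon_1,\quad\gamma\in\Gamma,\quad|\Lambda_G'(\gamma)|\le c_1\qquad\Longrightarrow\qquad\Lambda_G''(\gamma)\le-c_1 .
\end{equation}
Otherwise, take counterexamples with $\varepsilon_1$ and $c_1$ tending to $0$. By compactness and \eqref{eq:lip}, a subsequence converges to some $G\in\mathcal M'$ and to a critical point of $L_G$ with $\gamma\in\Gamma$ and $\det\nabla^2L_G\le0$. This contradicts Lemma \ref{lem:crit}.

Let $\gamma_G$ maximize $\Lambda_G$ on $\Gamma$. If $\gamma_G<\gamma_{\max}$, then $\Lambda_G'(\gamma_G)\le0$. By \eqref{eq:impl}, to the right of $\gamma_G$, the function $\Lambda_G'$ decreases at speed at least $c_1$ while it is above $-c_1$, and it cannot cross this level upwards. So $\Lambda_G'(\gamma)\le-c_1\min(1,\gamma-\gamma_G)$ for $\gamma>\gamma_G$. The symmetric bound holds on the left. As $\Gamma$ is bounded, integration gives
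\[
\Lambda_G(\gamma_G)-\Lambda_G(\gamma)\ge c(\gamma-\gamma_G)^2 .
\]
Adding \eqref{eq:prof} and using $|\eta_G'|\le C$ proves (ii), with $\vartheta_G=(\eta_G(\gamma_G),\gamma_G)$.

(iii) Since $\delta\le1$, we may assume that $W(G,G')\le\varepsilon_1$. By (i), both $\vartheta'$ and $\vartheta_G$ lie in $[-\eta_0,\eta_0]\times\Gamma$, where $\delta$ is equivalent to the norm. By (ii) and \eqref{eq:lip},
\[
c\,\delta(\vartheta',\vartheta_G)^2\le(L_{G'}-L_G)(\vartheta')-(L_{G'}-L_G)(\vartheta_G)\le CW(G,G')\,\delta(\vartheta',\vartheta_G).\qedhere
\]
\end{proof}

In Assumption \ref{a:tail}, we take $B_0=e^{\eta_0}$, and $\varepsilon_0\le\varepsilon_1$ small enough for the last lemma to hold.

\begin{lemma}\label{lem:tail}
Under Assumption \ref{a:tail}, there is $\kappa>0$, depending only on $\Gamma$, such that
\[
\kappa\le\overline F(eu|\bx)/\overline F(u|\bx)\le1-\kappa\qquad\text{for all }\bx\text{ and all }u\ge u_{\min}.
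\]
The same bounds hold for $m(A,eu)/m(A,u)$. In particular, $\overline F(ue^s|\bx)/\overline F(u|\bx)$ and $\overline G_{A,u}(s)$ are at most $Ce^{-cs}$ for $s\ge0$.
\end{lemma}

\begin{proof}
The function $\overline G(s)=\overline F(ue^s|\bx)/\overline F(u|\bx)$ is nonincreasing. Therefore
\[
e^{-2/\gamma_{\min}}-\varepsilon_0\le\int_1^2\overline G(s)\,\dd s\le\overline G(1)\le\int_0^1\overline G(s)\,\dd s\le\int_0^1e^{-s/\gamma_{\max}}\dd s+\varepsilon_0 .
\]
This gives the first claim for small $\varepsilon_0$. The others follow by integrating in $\bx$ and iterating.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BdH} A.~A. Balkema and L.~de Haan. Residual life time at great age. \emph{Ann. Probab.}, 2:792--804, 1974.

\bibitem{BG} J.~Beirlant and Y.~Goegebeur. Local polynomial maximum likelihood estimation for Pareto-type distributions. \emph{J. Multivariate Anal.}, 89:97--118, 2004.

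\bibitem{BDV} B.~Bobbia, C.~Dombry and D.~Varron. The coupling method in extreme value theory. \emph{Bernoulli}, 27, 2021. arXiv:1912.03155.

\bibitem{CART} L.~Breiman, J.~Friedman, R.~Olshen and C.~Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{CEH} V.~Chavez-Demoulin, P.~Embrechts and M.~Hofert. An extreme value approach for modeling operational risk losses depending on covariates. \emph{J. Risk Insur.}, 83:735--776, 2016.

\bibitem{CZ} L.~Chen and C.~Zhou. Generalized linear models for extremes: estimation and inference in high dimensions. arXiv:2608.16137, 2026.

\bibitem{EGS} S.~Engelke, N.~Gnecco and A.~Sabourin. Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909, 2026.

\bibitem{FHLT} S.~Farkas, A.~Heranval, O.~Lopez and M.~Thomas. Generalized Pareto regression trees for extreme events analysis. arXiv:2112.10409, 2021. Journal version in \emph{Extremes}, 27, 2024.

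\bibitem{FLT} S.~Farkas, O.~Lopez and M.~Thomas. Cyber claim analysis using Generalized Pareto regression trees with applications to insurance. \emph{Insurance Math. Econom.}, 98:92--105, 2021.

\bibitem{GHZ} C.~Gao, F.~Han and C.-H. Zhang. On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.}, 48:629--654, 2020.

\bibitem{GN} S.~Gey and E.~N\'ed\'elec. Model selection for CART regression trees. \emph{IEEE Trans. Inform. Theory}, 51:658--670, 2005.

\bibitem{erf} N.~Gnecco, E.~M. Terefe and S.~Engelke. Extremal random forests. \emph{J. Amer. Statist. Assoc.}, 119, 2024.

\bibitem{Grimshaw} S.~D. Grimshaw. Computing maximum likelihood estimates for the generalized Pareto distribution. \emph{Technometrics}, 35:185--191, 1993.

\bibitem{Massart} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.

\bibitem{Pickands} J.~Pickands. Statistical inference using extreme order statistics. \emph{Ann. Statist.}, 3:119--131, 1975.

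\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{gbex} J.~Velthoen, C.~Dombry, J.-J. Cai and S.~Engelke. Gradient boosting for extreme quantile regression. \emph{Extremes}, 26, 2023. arXiv:2103.00808.

\bibitem{XGT} Z.~Xu, S.~Ghosh and Y.~S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

\bibitem{Yur} V.~V. Yurinskii. Exponential inequalities for sums of random vectors. \emph{J. Multivariate Anal.}, 6:473--499, 1976.

\bibitem{ZS} L.~Zhang and B.~A. Shaby. Uniqueness and global optimality of the maximum likelihood estimator for the generalized extreme value distribution. \emph{Biometrika}, 109, 2022. arXiv:2008.06400.

\end{thebibliography}
\end{document}
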